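# GateGP: Gating Linear Heads Achieves Both Generalization and Personalization with Near-Linear Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge client is tested mostly on its own distribution and occasionally on the population's. Its test loss mixes a local and a global loss, so $K$ clients face $K$ different federated problems. We show that the communication needed to solve them depends sharply on whether the deployed model has a gate. We study bounded linear heads with a constant number of outputs on $d$ fixed features, under squared or cross-entropy loss. Features are sub-Gaussian, well conditioned and anti-concentrated. Labels are sub-Gaussian but otherwise arbitrary, and clients can compute expectations under their own distributions. If every client deploys one linear head, coming within $\varepsilon$ of the best heads costs $\tilde\Theta(d\min\{K,1/\varepsilon\})$ bits per client in the worst case, for one output, $d\ge K$ and a fixed positive out-of-distribution ratio. We propose GateGP, whose predictors have $O(d)$ parameters and a real-valued gate. It meets the same benchmark, in expectation and on average over clients, with $O(d\log^3(Kd/\varepsilon))$ bits per client. For squared loss, a variant meets it for every client, with high probability, using $\tilde O(d+d/(K\varepsilon))$ bits per client. The proof rests on a dichotomy: a constant-size group of clients can either estimate population gradients for other clients or lower its own test loss by gating.

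## I. Introduction

Federated learning (FL) usually produces either one model for the population or one model for each client's own data. Han, Kim, Choi, Brinton and Moon [1] observed that deployment calls for both. In their scenario, a client sees $\rho$ out-of-distribution test samples for each sample from its main task. Their method, SplitGP, gives the model a personalized exit and a shared exit and lets the input decide between them. Two issues remain unresolved.

**Issue 1: Every client has a different objective.** The convergence theorem of [1] concerns a common training loss in which $\rho$ does not appear. The test loss of client $k$ is instead a mixture of its local loss and the global loss. Its gradient requires the population's data to be evaluated at that client's own model. One aggregation round does this for one model, but there are $K$ models.

**Issue 2: The benefit of the gate is unexplained.** A gated model can be more expressive than a single model. On some instances, however, this helps very little. It is unclear whether gating gives a guarantee, valid on all instances, that a single model cannot give.

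These issues lead to the following question: *Can all clients match their best models for the mixed test distribution at roughly the communication cost of training one global model?*

For linear heads on regular features, we prove that the answer is no without a gate and yes with one.

**Overview of approach.** Consider a small group of clients whose heads disagree. At each input, another client's prediction can be written as an affine combination of the group's predictions. We apply the same coefficients to the group's residuals. The result is the other client's population gradient, plus a term computable inside the group. It is also the derivative of the group's test loss along a gated direction.

If this derivative is small, the group can supply the population gradient. If it is large, the group improves its own predictors. A boosting argument makes the improvement large enough to pay for the errors in all supplied gradients.

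**Summary of contributions.** All results use Assumptions 1 and 2 below, a constant number of outputs, and exact local expectations.

- We propose GateGP (Sec. III). For either loss, it attains expected average excess loss $\varepsilon$ with $\tilde O(d)$ bits per client (Theorem 1).
- For squared loss, we obtain high-probability guarantees: for the average with $\tilde O(d)$ bits per client, and for every client with $\tilde O(d+d/(K\varepsilon))$ bits per client (Theorem 2).
- For one output, $d\ge K$ and fixed $\rho>0$, we prove that deploying one linear head requires $\Omega(d\min\{K,1/\varepsilon\})$ bits per client under either loss (Theorem 3). This holds for arbitrary interactive protocols and is tight up to logarithms.

At $\varepsilon=1/K$, gating therefore saves a factor of $K$, up to logarithms.

## II. Related Works

**Personalized FL.** Mansour et al. [2] introduced data interpolation, which is the objective studied here. Their algorithm sends each client a subsample of the population's data. Deng et al. [3] solve one weighted problem per client by passing models among clients, with $K$ rounds per epoch. Both methods deploy one model per client. For linear heads they are subject to Theorem 3, as are methods that interpolate parameters [4], [5]. The communication bounds in [6], [7] concern objectives that couple models through a parameter penalty. Those objectives do not require a population gradient at every personal model.

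**Gated models.** Input-dependent combinations of personal and shared models appear in [1], [8], [9]. Our gate and training procedure differ from theirs. We know of no earlier proof that gating reduces the training communication for this objective.

**Communication lower bounds and improper learning.** Bit lower bounds for a single distributed objective appear in [10], [11]. Theorem 3 uses the standard rectangle and entropy arguments of that literature. Kane et al. [12] separated proper from improper learning in two-party classification, using a class of VC dimension one. A recent preprint [13] shows that an improper classifier bypasses a hard family of halfspace instances. Our separation occurs for well-conditioned convex losses, where a single objective is easy and the difficulty comes from the number of objectives.

Two ingredients have classical sources. Maximum-volume selection is the idea behind barycentric spanners [14]. The alternative between simulating a distribution and improving a potential follows the pattern of boosting-based regularity lemmas [15].

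## III. Proposed GateGP Algorithm

Client $k\in\{1,\dots,K\}$ holds a distribution $P_k$ of pairs $(x,y)\in\mathbb R^d\times\mathbb R^Q$, where $K\ge2$ and $d\ge7$. The vector $x$ may be the output of a fixed feature extractor. The loss of an output $z\in\mathbb R^Q$ is
$$\ell(z,y)=\Psi(z)-\langle y,z\rangle .$$
We take $\Psi(z)=\|z\|^2/2$ for squared loss, and $\Psi(z)=\log(1+\sum_q e^{z_q})$ for cross-entropy with $Q+1$ classes. Matrix norms are Frobenius norms unless marked otherwise. We write $\mathbb E_j$ for expectation under $P_j$.

**Inference scenario and goal.** We model out-of-distribution samples as draws from the population $\bar P=\frac1K\sum_jP_j$. Client $k$ is tested on
$$P_k^\rho=aP_k+b\bar P,\qquad a=\frac1{1+\rho},\quad b=\frac{\rho}{1+\rho}.$$
The test loss of a predictor $F$ is $G_k(F)=\mathbb E_{P_k^\rho}\ell(F(x),y)$. A *head* is a matrix $W\in\mathbb R^{Q\times d}$, identified with the predictor $x\mapsto Wx$. With $f_j(W)=\mathbb E_j\ell(Wx,y)$ and $\bar f=\frac1K\sum_j f_j$, we have $G_k(W)=af_k(W)+b\bar f(W)$.

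For a constant $A\ge2$, let $\mathcal W=\{W:\|W\|\le A\}$. The *excess loss* is
$$\mathcal E_k(F)=G_k(F)-\min_{W\in\mathcal W}G_k(W).$$

All messages pass through a server that has no data. The *cost* of a client is the worst-case number of bits it sends and receives. Local computation is free, including sampling from $P_k$ and taking expectations under it.

### A. Groups and Gated Directions

Put $r=7Q$ and $n=r+1$, and fix a tolerance $\eta>0$.

**Rounding the heads.** Each client shrinks its head slightly toward zero, rounds it to a grid and uploads it. The server then makes every $n$ heads affinely independent. It processes them in turn, moving each within an $r$-dimensional box of $(K^r+1)^r$ grid points so as to avoid the affine hulls of up to $r$ earlier heads. At most $K^r$ hulls must be avoided. Each contains at most $(K^r+1)^{r-1}$ points of the box, so a free point exists.

With grid spacing $\eta^2/\mathrm{poly}(Kd)$, each head moves by at most $\eta^2$, and heads in $\mathcal W$ remain there. The server returns the resulting heads to their owners.

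**Forming groups.** From a pool of clients, the server removes $n$ whose heads span an $r$-simplex of maximum volume, and then repeats. We call this *peeling*. A group $\mathcal C$ *covers* client $k$ if replacing any one vertex by $W_k$ does not increase the volume. Each group covers all clients left in the pool after its removal.

**Gated directions.** Fix a group $\mathcal C$ and a covered client $k$. Define the following functions of $x$:
$$p_i=\nabla\Psi(W_ix),\qquad \bar p=\frac1n\sum_{l\in\mathcal C}p_l,\qquad \omega=\sum_{l\in\mathcal C}\|p_l-\bar p\|^2,$$
$$\alpha_{lk}=\frac In+\frac{(p_k-\bar p)(p_l-\bar p)^\top}{\omega}\qquad(l\in\mathcal C).$$
Lemma 1 will show that $\omega>0$ almost surely. Direct calculation gives $\sum_l\alpha_{lk}=I$ and $\sum_l\alpha_{lk}p_l=p_k$. Hence
$$\sum_{l\in\mathcal C}\alpha_{lk}(p_l-y)=p_k-y. \tag{1}$$

Equip tuples $c=(c_l)_{l\in\mathcal C}$ of $\mathbb R^Q$-valued functions with the inner product
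$$\langle c,c'\rangle=\sum_l\mathbb E_{P_l^\rho}\langle c_l,c_l'\rangle .$$
Let $R=(p_l-y)_l$ be the tuple of residuals. Define a linear map $M_k$ and its adjoint by
$$M_kU=(\alpha_{lk}^\top Ux)_l,\qquad M_k^*c=\sum_l\mathbb E_{P_l^\rho}[\alpha_{lk}c_lx^\top].$$
By (1),
$$e_k:=M_k^*R=aD_k+b\nabla\bar f(W_k),\qquad D_k=\sum_{l\in\mathcal C}\mathbb E_l[\alpha_{lk}(p_l-y)x^\top]. \tag{2}$$

This is the central identity. The group can compute $D_k$ by itself, and the population term in (2) does not depend on the group. One aggregation at $W_k$ therefore gives $e_k$ to all groups that cover $k$.

### B. Gate Training and Gradient Queries

Let $M_{k,j}^*$ be $M_k^*$ with $\bar P$ replaced by $P_j$. The group and a peer $j$ can compute $M_{k,j}^*c$ together. Write $\widehat M_k^*c$ for its average over $m$ fresh, independent, uniformly random peers. This is an unbiased estimate of $M_k^*c$.

To balance the load, the peers of simultaneous requests are chosen by applying $m$ random cyclic shifts to the requesters' indices. Messages are rounded so that each estimate below is within $\eta$ of its unrounded value. The constants $H$ and $S$ are specified in Sec. IV.

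> **Algorithm 1: Group $\mathcal C$ with a set $\mathcal T$ of covered clients.**
>
> *Training.* Set $c^0=0$. For $s=1,\dots,S$:
> 1. Draw $k_s$ uniformly from $\mathcal T$ and aggregate $\nabla\bar f(W_{k_s})$. Groups with the same $\mathcal T$ share this step.
> 2. Compute $U_s=e_{k_s}+\widehat M_{k_s}^*c^{s-1}$, with rounding.
> 3. Set $c^s=c^{s-1}-H^{-2}M_{k_s}U_s$.
>
> The gated predictor of member $l$ is $F_l(x)=W_lx+c_l^S(x)$.
>
> *Query by $k\in\mathcal T$.* Draw $s$ uniformly from $\{1,\dots,S\}$ and return, with rounding,
> $$\hat g_k=a\nabla f_k(W_k)-aD_k-\widehat M_k^*c^{s-1}.$$

### C. Overall Training and Inference

> **Algorithm 2: GateGP.** Start with zero heads. In stage $t=0,1,\dots$:
> 1. Round the heads and peel all clients into groups numbered $1,2,\dots$. The last group may be incomplete. Layer $i$ consists of the groups numbered in $[2^i,2^{i+1})$.
> 2. If layer $i+1$ is nonempty, each group in layer $i$ runs Algorithm 1, with $\mathcal T$ the clients in layer $i+1$. Clients in the last layer use $F_k=W_k$.
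> 3. Assign the clients in layer $i+1$ cyclically, with a uniform random shift, to the groups in layer $i$. Each queries its assigned group. Clients in layer $0$ obtain their gradients by direct aggregation.
> 4. Replace each $W_k$ by the projection of $W_k-\hat g_k/(2L)$ onto $\mathcal W$.
>
> Deploy the predictors of one stage $t\in\{0,\dots,T-1\}$, chosen with probability proportional to $\gamma^{T-1-t}$.

The constants $L,\gamma$ and the number of stages $T$ are also specified below. Expanding $c^S$ shows that
$$F_l(x)=(W_l+V)x+\zeta(x)\,(p_l-\bar p),$$
where
$$V=-\frac1{nH^2}\sum_sU_s,\qquad \zeta(x)=-\frac{\sum_s\langle p_{k_s}-\bar p,U_sx\rangle}{H^2\omega}.$$
The scalar gate $\zeta$ is shared by the group, and the predictor is described by $n+2S$ matrices. For squared loss, with $\bar W$ the group's mean head,
$$F_l(x)=(1+\zeta(x))(W_l+V)x-\zeta(x)(\bar W+V)x .$$
Thus the gate combines a personal exit and a shared exit with weights that sum to one. The weights need not lie in $[0,1]$.

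## IV. Convergence Analysis

**Assumption 1.** For every client $j$ and unit vector $v$,
$$\mathbb E_j\langle v,x\rangle^2\ge1/A,\qquad \mathbb E_je^{\langle v,x\rangle^2/A}\le2,\qquad \mathbb E_je^{\|y\|^2/A}\le2 .$$

**Assumption 2.** For every $j$ and every orthogonal projection $\Pi$ of rank $7$, $\ \mathbb E_j\|\Pi x\|^{-5}\le A$.

The feature conditions hold, with $A$ independent of $d$, for any sub-Gaussian vector plus independent Gaussian noise of constant variance per coordinate. An intercept coordinate may be appended. Indeed, the range of $\Pi$ then contains a six-dimensional subspace on which the projection has bounded density.

We assume no relation between labels and features, and no similarity between clients. Implicit constants depend only on $A$ and $Q$.

### A. Main Theorems and Discussions

**Theorem 1 (Either loss).** *Under Assumptions 1 and 2, for every $\rho\ge0$ and $\varepsilon\in(0,1/2)$, GateGP produces predictors with $O(d)$ parameters each such that*
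$$\mathbb E\Big[\frac1K\sum_k\mathcal E_k(F_k)\Big]\le\varepsilon .$$
*Every client has cost $O(d\log^3(Kd/\varepsilon))$.*

The excess loss of a gated predictor can be negative. Theorem 1 therefore allows gains to offset losses across clients and across runs. For squared loss we can remove both forms of offsetting.

**Theorem 2 (Squared loss).** *Under Assumptions 1 and 2, let $\rho\ge0$, $\varepsilon,\delta\in(0,1/2)$ and $\Lambda=\log(Kd/(\varepsilon\delta))$. There are protocols producing predictors of the same form with the following guarantees, each holding with probability at least $1-\delta$.*

*(a) At cost $O(d\Lambda^4)$ per client, the clients are partitioned into sets of size at most $7Q+1$, each with average excess loss at most $\varepsilon$.*

*(b) At cost $O\big(d\Lambda^4(1+\frac1{K\varepsilon})\big)$ per client, $\mathcal E_k(F_k)\le\varepsilon$ for every $k$.*

Only the protocol in (b) uploads feature–label pairs. It uses them to validate predictors.

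### B. Proof of Theorem 1

**Step 1: Regularity and descent.** Jensen's inequality over the rows of $U\ne0$ gives
$$\mathbb E_j\exp\big(\|Ux\|^2/(A\|U\|^2)\big)\le2 .$$
Thus every fixed moment of $\|Ux\|/\|U\|$ is $O(1)$. The same holds for $e^{4\|Wx\|}$ when $W\in\mathcal W$.

Both losses satisfy $I/\chi(z)\preceq\nabla^2\Psi(z)\preceq I$. For squared loss take $\chi=1$. For cross-entropy take $\chi(z)=(Q+1)^2e^{4\|z\|}$. To check this, let $\pi_0,\dots,\pi_Q$ be the class probabilities. The Hessian dominates $\pi_0\,\mathrm{diag}(\pi_1,\dots,\pi_Q)$, and each $\pi_q$ is at least $e^{-2\|z\|}/(Q+1)$.

Consequently $f_j$ is $L$-smooth with $L=A$, and its gradient is $O(1)$ on $\mathcal W$. By Cauchy–Schwarz, on $\mathcal W$,
$$\nabla^2f_j(W)[U,U]\ge\frac{(\mathbb E_j\|Ux\|^2)^2}{\mathbb E_j[\chi(Wx)\|Ux\|^2]}\ge\mu\|U\|^2$$
for a constant $\mu\in(0,L]$. For squared loss this holds for all $W$. The functions $G_k$ inherit these properties.

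Let $\theta=\mu/(3L)$. Suppose $W^+$ is the projected step in Algorithm 2, taken from $W$ with $\hat g=\nabla G_k(W)+u$. It minimizes $\langle\hat g,Y-W\rangle+L\|Y-W\|^2$ over $Y\in\mathcal W$. Smoothness and two applications of Young's inequality give, for every $Y\in\mathcal W$,
$$G_k(W^+)-G_k(W)\le\langle\nabla G_k(W),Y-W\rangle+\tfrac{3L}2\|Y-W\|^2+\|u\|^2/L .$$
Take $Y=W+\theta(W_k^*-W)$, where $W_k^*$ minimizes $G_k$ on $\mathcal W$. Strong convexity then yields
$$\mathcal E_k(W^+)\le(1-\theta)\mathcal E_k(W)+\|u\|^2/L. \tag{3}$$

**Step 2: Bounding the gated directions.** Let $\tau>0$ be the smallest altitude of the group's simplex, and put $\nu(x)^2=\sum_{l\in\mathcal C}\|(W_l-\bar W)x\|^2$.

**Lemma 1.** *Suppose $\mathcal C$ covers $k$. For cross-entropy, suppose also that the heads lie in $\mathcal W$. Then, for every $j$, $\omega>0$ almost surely under $P_j$, and*
$$\mathbb E_j(\tau/\nu)^5=O(1),\qquad \big(\mathbb E_j\|\alpha_{lk}^\top Ux\|^4\big)^{1/4}=O(\|U\|).$$

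*Proof.* Let $E_1,\dots,E_r$ be the edges from one vertex. Each is at distance at least $\tau$ from the span of the others. Hence
$$\Big\|\sum_iz_iE_i\Big\|\ge\tau\max_i|z_i|\ge\tau\|z\|/\sqrt r .$$
Let $O_1,\dots,O_r$ be an orthonormal basis of their span, and put $B=\frac1Q\sum_iO_i^\top O_i$. The change of basis from the $O_i$ to the $E_i$ has smallest singular value at least $\tau/\sqrt r$. Applying this to each output coordinate gives
$$\nu^2\ge\frac1n\sum_i\|E_ix\|^2\ge\frac{\tau^2Q}{nr}\,x^\top Bx .$$

We have $\operatorname{tr}B=7$, and Bessel's inequality gives $B\preceq I$. Thus $B$ is a convex combination of rank-$7$ projections. Jensen's inequality and Assumption 2 give $\mathbb E_j(x^\top Bx)^{-5/2}\le A$. This proves the first bound, and shows that $\nu>0$ almost surely.

Now write $W_k=\sum_l\lambda_lW_l+W^\perp$, where $\sum_l\lambda_l=1$ and $W^\perp$ is normal to the simplex. If $\tau_l$ is the altitude at vertex $l$, covering says that
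$$\lambda_l^2\tau_l^2+\|W^\perp\|^2\le\tau_l^2 .$$
Hence $|\lambda_l|\le1$ and $\|W^\perp\|\le\tau$. Since $\nabla\Psi$ is $1$-Lipschitz,
$$\|p_k-\bar p\|\le\|(W_k-\bar W)x\|+\nu\le(\sqrt n+1)\nu+\|W^\perp x\| .$$

Let $\chi_*=\max_{l\in\mathcal C}\chi(W_lx)$. The Hessian lower bound gives $\|p_l-p_{l'}\|\ge\|(W_l-W_{l'})x\|/\chi_*$. Summing the squares over pairs gives $\omega\ge\nu^2/\chi_*^2>0$. Therefore
$$\|\alpha_{lk}\|_{\rm op}\le1+\chi_*\Big(\sqrt n+1+\frac{\|W^\perp x\|}{\tau}\cdot\frac\tau\nu\Big).$$
The factor $\tau/\nu$ has a bounded fifth moment. The factors $\chi_*$, $\|W^\perp x\|/\tau$ and $\|Ux\|/\|U\|$ have bounded moments of every fixed order. Hölder's inequality completes the proof. ∎

Let $\|\cdot\|_j$ be the tuple norm with $\bar P$ replaced by $P_j$. By Lemma 1, there is a constant $H\ge1$ such that $\|M_kU\|_j\le H\|U\|$ for every $j$ and every covered $k$. The same bound holds for the original norm. Fix
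$$S=\Big\lceil\frac{2048\,nH^2}{\mu\theta^2}\Big\rceil .$$

**Step 3: Accurate gradients or a large gain.** For a run of Algorithm 1, define
$$\Gamma=\sum_{l\in\mathcal C}\big(G_l(W_l)-G_l(F_l)\big),\qquad Z=\sum_s\|U_s\|^2,\qquad \xi_s=U_s-M_{k_s}^*(R+c^{s-1}).$$
Thus $\Gamma$ is the group's gain from gating, and $\xi_s$ is the sampling and rounding error.

**Lemma 2.** *Let $k$ be uniform on $\mathcal T$ and independent of the training, and let $u=\hat g_k-\nabla G_k(W_k)$.*

*(i) In every run, $H^2\Gamma\ge Z/4-\sum_s\|\xi_s\|^2$.*

*(ii) There is a coupling of $u$ with $U_s$, for uniform $s$, under which $\|u\|\le\|U_s\|+2\eta$.*

*(iii) If $m\ge16S^2$, then $\mathbb E\|u\|^2\le16H^2\,\mathbb E\Gamma/S+40\eta^2$.*

*Proof.* (i) Put $q(c)=\langle R,c\rangle+\frac12\|c\|^2$. Since $\nabla^2\Psi\preceq I$, we have $\Gamma\ge-q(c^S)$. Each update satisfies
$$H^2\big(q(c^s)-q(c^{s-1})\big)\le-\langle U_s-\xi_s,U_s\rangle+\tfrac12\|U_s\|^2\le-\tfrac14\|U_s\|^2+\|\xi_s\|^2 .$$
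Sum over $s$.

(ii) By (2), $\nabla G_k(W_k)=a\nabla f_k(W_k)-aD_k+e_k$. Before rounding, therefore,
$$u=-(e_k+\widehat M_k^*c^{s-1}).$$
Condition on the first $s-1$ training steps. The client $k$ and its peers then have the same law as $k_s$ and the peers of step $s$. Thus $-u$ and $U_s$ have the same law before rounding. The two roundings contribute at most $2\eta$.

(iii) For every peer $j$,
$$\|M_{k,j}^*c^{s-1}\|\le H\|c^{s-1}\|_j\le\sum_{i<s}\|U_i\|=:\kappa_s,\qquad \kappa_s^2\le SZ. \tag{4}$$
The quantity $\kappa_s$ is fixed before the peers of step $s$ are drawn. Hence $\mathbb E\|\xi_s\|^2\le2S\,\mathbb EZ/m+2\eta^2$, and so
$$\sum_s\mathbb E\|\xi_s\|^2\le\mathbb EZ/8+2S\eta^2 .$$
Part (i) gives $\mathbb EZ\le8H^2\mathbb E\Gamma+16S\eta^2$. Part (ii) gives $\mathbb E\|u\|^2\le2\mathbb EZ/S+8\eta^2$. Combining these proves (iii). ∎

The factor $1/S$ in (iii) is what allows the gain to pay for the gradient errors.

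**Step 4: Telescoping sum.** Take $m=16S^2$. Let $\Delta_t$ be the expected average excess loss of the rounded heads at stage $t$. Let $\Gamma_t$ be the expected total gain of all groups at that stage, divided by $K$. The gated predictors of stage $t$ have expected average excess loss
$$X_t=\Delta_t-\Gamma_t .$$

Whenever layer $i+1$ is nonempty, layer $i$ contains $2^i$ complete groups, each covering all of layer $i+1$. The latter contains at most $2n\cdot2^i$ clients, and each queries a uniformly random group of layer $i$. Sum Lemma 2(iii) over groups and layers, and include the rounding error in layer $0$. This gives
$$\frac1K\sum_k\mathbb E\|\hat g_k-\nabla G_k(W_k)\|^2\le\frac{32nH^2}{S}\Gamma_t+81\eta^2 .$$

Put $\beta=32nH^2/(LS)\le\theta/2$ and $\gamma=1-\theta/2$. Rounding a head changes its loss by $O(\eta^2)$. By (3),
$$\Delta_{t+1}\le(1-\theta)\Delta_t+\beta\Gamma_t+O(\eta^2).$$
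Since $\Delta_t\ge0$, it follows that
$$\Delta_{t+1}+\beta X_t\le\gamma\Delta_t+O(\eta^2).$$
Multiply by $\gamma^{T-1-t}$, sum over $t$, and drop $\Delta_T\ge0$:
$$\frac{\sum_t\gamma^{T-1-t}X_t}{\sum_t\gamma^{T-1-t}}\le\frac{\gamma^T\Delta_0+O(\eta^2)}{\beta}.$$
The left side is the expected average excess loss of the output. Since $\Delta_0=O(1)$, it is at most $\varepsilon$ for some $T=O(\log(1/\varepsilon))$, when $\eta$ is a small constant times $\sqrt\varepsilon$.

**Step 5: Counting bits.** We have $\|e_k\|\le H\|R\|=O(1)$. By (4) and induction over the constant number of steps, all transmitted matrices have norm $O(1)$. Each entry therefore needs $O(\log(Kd/\varepsilon))$ bits.

In one stage, a client takes part in $O(\log K)$ aggregations. Its group answers at most $2n$ queries, and it serves as a peer $O(1)$ times. Each such exchange involves $O(1)$ matrices. Multiplying by $T$ proves Theorem 1. ∎

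### C. Proof of Theorem 2

For squared loss,
$$\nabla G_k(W)=W\Sigma_k-\mathbb E_{P_k^\rho}[yx^\top],\qquad \mu I\preceq\Sigma_k=\mathbb E_{P_k^\rho}[xx^\top]\preceq LI .$$
A head with gradient norm at most $\sigma$ has excess loss at most $\sigma^2/(2\mu)$. In this proof we do not project heads onto $\mathcal W$.

**Step 1: Levels.** A client may *retire* with a gated predictor. At the start of a level with threshold $\sigma$, all unretired clients have rounded heads with gradient norm at most $\sigma$. These clients are called *pending*. Initially the heads are zero before rounding, and $\sigma=O(1)$.

A client stops pending when it retires or finds a new head with gradient norm at most $(1-\theta/4)\sigma$. When none is pending, we round the new heads and replace $\sigma$ by $(1-\theta/5)\sigma$. We stop when $\sigma^2\le2\mu\varepsilon$, and unretired clients then deploy their heads.

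There are $O(\Lambda)$ levels. Throughout, heads have norm $O(1)$ and $\sigma=\Omega(\sqrt\varepsilon)$. We take $\eta$ to be a sufficiently small constant times $\sqrt\varepsilon$.

**Step 2: Testing candidate heads.** Given $\hat g_k$ with error $u$, client $k$ forms $W_k'=W_k-\hat g_k/L$. Then
$$\nabla G_k(W_k')=\nabla G_k(W_k)(I-\Sigma_k/L)-u\Sigma_k/L .$$
If $\|u\|\le\theta\sigma/2$, the new gradient has norm at most $(1-\theta/2)\sigma$.

All candidates can be tested together. After they are fixed, the server draws $J=O(\Lambda)$ uniform sign vectors $v_i$. It aggregates and distributes $\mathbb E_{\bar P}[xx^\top]v_i$ and $\mathbb E_{\bar P}[yx^\top]v_i$. Each client can now compute $\nabla G_k(W_k')v_i$ up to negligible rounding error.

For a fixed vector $z$ and $0<\lambda<1$, the average of $\langle z,v_i\rangle^2$ lies in $(1\pm\lambda)\|z\|^2$ except with probability $2e^{-\Omega(\lambda^2J)}$ [16]. Apply this to each row of the gradient. We obtain a test that accepts norms at most $(1-\theta/2)\sigma$ and rejects norms above $(1-\theta/4)\sigma$.

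**Step 3: One round of a level.** Let $\mathcal P$ be the pending set. If $|\mathcal P|\le n$, direct aggregation finishes the level.

Otherwise, peel $h=\lfloor|\mathcal P|/(n+1)\rfloor$ groups from $\mathcal P$, and let $\mathcal T$ consist of $h$ of the remaining pending clients. Run Algorithm 1 in all groups. Match $\mathcal T$ to the groups by a random cyclic shift, answer the queries, and test the candidates. Call a group *successful* if
$$Z\ge Z_0:=32nH^2\sigma^2/\mu .$$

Take $m=O(S^2\Lambda)$. By (4), the sampling error in $U_s$ has expected norm at most $\kappa_s/\sqrt m$. Changing one peer changes this norm by at most $2\kappa_s/m$. The bounded-differences inequality makes it at most $\kappa_s/(4S)$, except with probability $e^{-\Omega(\Lambda)}$.

On this event for all $s$, we have $\sum_s\|\xi_s\|^2\le Z/8+2S\eta^2$. Our choice of $\eta$ ensures $Z_0\ge32S\eta^2$. Lemma 2(i) then shows that a successful group has
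$$\Gamma\ge Z/(16H^2). \tag{5}$$

For (a), retire every member of a successful group. Their total gain is at least $2n\sigma^2/\mu$, while their heads had total excess loss at most $n\sigma^2/(2\mu)$. Their total excess loss is therefore nonpositive.

For (b), estimate each member's gain to within $Z/(64nH^2)$, as described in Step 4. Retire the members whose estimated gain is at least $Z/(32nH^2)$. By (5), at least one member retires. Every retiring member has true gain at least $Z/(64nH^2)\ge\sigma^2/(2\mu)$, so its own excess loss is nonpositive.

**Step 4: Validating individual gains.** Member $l$ has gain $\mathbb E_{P_l^\rho}\psi_l$, where
$$\psi_l=-\langle W_lx-y,c_l^S\rangle-\tfrac12\|c_l^S\|^2 .$$
Lemma 1 bounds the $L^4(P_j)$ norm of $c_l^S$ by $O(\sqrt Z)$. Since $Z=O(1)$, we have $\mathbb E_j\psi_l^2=O(Z)$ for every $j$.

The member computes the local part of its gain. For the population part, the server collects $O(\Lambda)$ independent blocks of fresh examples. Each block contains $\lceil C/(K\varepsilon)\rceil$ examples from every client, for a large constant $C$. The same blocks serve all groups.

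A block mean is unbiased and has variance $O(Z\varepsilon/C)$. Since $Z\ge Z_0=\Omega(\varepsilon)$, Chebyshev's inequality gives error at most $Z/(128nH^2)$ with probability at least $3/4$. The median of the block means has this accuracy except with probability $e^{-\Omega(\Lambda)}$.

It remains to bound the precision of the examples. Here "polynomial" refers to $Kd/(\varepsilon\delta)$. The simplex has grid vertices, positive volume, constant dimension and bounded diameter, so $\tau$ is at least inverse polynomial. By Lemma 1 and a union bound, with high probability $1/\nu(x)$ and $\|x\|+\|y\|$ are polynomially bounded for every example and group.

Since $\omega=\nu^2$, each $\psi_l$ has a polynomial Lipschitz constant in an inverse-polynomial neighborhood of these examples. Thus $O(\Lambda)$ bits per coordinate keep the additional error below $Z/(128nH^2)$.

**Step 5: Progress.** Condition on the start of a round. Let $\pi_{\mathcal C}$ be the probability that $\mathcal C$ is successful. In an unsuccessful run, at most $Z_0/(\theta\sigma/4)^2\le S/4$ indices satisfy $\|U_s\|>\theta\sigma/4$. By Lemma 2(ii), the client matched to $\mathcal C$ has $\|u\|\le\theta\sigma/2$ with probability at least $3/4-\pi_{\mathcal C}$.

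The expected number of successful groups plus accurate queries is therefore at least
$$\sum_{\mathcal C}\big(\pi_{\mathcal C}+\tfrac34-\pi_{\mathcal C}\big)=\frac{3h}4\ge\frac{3|\mathcal P|}{8(n+1)} .$$
If no concentration bound fails, each of these removes a different pending client. For the analysis, stop the process and empty $\mathcal P$ at the first failure. Then $\mathbb E|\mathcal P|$ shrinks by a constant factor in each round.

Allow $O(\Lambda)$ rounds per level. Markov's inequality and a union bound show that, with probability at least $1-\delta$, no failure occurs and every level finishes.

In each of the $O(\Lambda^2)$ rounds, a client exchanges $O(\Lambda)$ vectors or matrices with $O(\Lambda)$ bits per entry. In (b), it also sends $O(\Lambda(1+1/(K\varepsilon)))$ examples. These counts give the stated costs. ∎

## V. Communication Analysis without a Gate

We now show that the gate is necessary. Protocols may be randomized and arbitrarily interactive. As usual, the transcript determines who speaks next. Theorem 3 holds even if every message is visible to all clients and is charged only once.

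### A. Lower Bound for a Single Head

**Theorem 3.** *Let $Q=1$, let $A$ exceed a sufficiently large absolute constant, and use either loss. There are constants $c,K_0>0$, depending only on $A$, for which the following holds. Suppose $\rho>0$, $d\ge K\ge K_0$ and $0<\varepsilon\le c(ab)^2$. Consider a protocol that outputs heads in $\mathcal W$ with expected average excess loss at most $\varepsilon$ on all instances satisfying Assumptions 1 and 2. Its total communication is at least*
$$c\,Kd\min\{K,(ab)^2/\varepsilon\}$$
*bits in the worst case. This holds already for Gaussian features with covariance eigenvalues in $[1/2,3/2]$.*

*Proof.* **Step 1: The instances.** Put $k_0=\lfloor K/4\rfloor$, $d_0=d-k_0$ and $N=k_0d_0$. There is an absolute constant $C_0$ such that at least half of all $d_0\times k_0$ sign matrices have operator norm at most $C_0\sqrt{d_0}$ [17, Theorem 4.4.5].

For an integer $1\le J\le k_0$, draw $X_1,\dots,X_J$ independently and uniformly from these matrices. Each has mean zero and entropy at least $N-1$. Put $\lambda=1/(2C_0\sqrt{d_0})$. All features are centered Gaussian, and the clients are as follows.

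- For each $k\le k_0$, two clients $k^+$ and $k^-$ have identity covariance and $\mathbb E[y\mid x]=\Psi'(\pm x_k)$.
- For each $i\le J$, there are $\lfloor k_0/J\rfloor$ clients of *type* $i$, with covariance
$$I+\lambda\begin{pmatrix}0&X_i^\top\\X_i&0\end{pmatrix}.$$
- All remaining clients have identity covariance.

Clients of the last two kinds have labels independent of $x$, with mean $\Psi'(0)$. Labels equal their conditional means for squared loss and are Bernoulli for cross-entropy. Both assumptions hold with an absolute constant. The fraction $\pi$ of clients of each type lies in $[1/(16J),1/(4J)]$.

**Step 2: The gradients.** Let $\varphi(t)=\mathbb E[\Psi'(tz)z]$ for standard normal $z$. This function is continuous and increasing, with $\varphi(0)=0$ and $0<\varphi(1)\le1$. Choose $t\in(0,1)$ with $\varphi(t)=a\varphi(1)$. Let $w_k^0=t\mathbf 1_k$, where $\mathbf 1_k$ is the $k$th basis vector.

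The clients $k^+$ and $k^-$ cancel in $\mathbb E_{\bar P}[yx]$, so this expectation is zero. Under every client's distribution, $x_k$ is standard normal, and $\mathbb E[x\mid x_k]$ is $x_k$ times the $k$th covariance column. It follows that
$$g_k:=\nabla G_{k^+}(w_k^0)=\Big(0,\ \gamma_0\sum_iX_i\mathbf 1_k\Big),\qquad \gamma_0=ab\,\varphi(1)\lambda\pi .$$
Since $\|g_k\|\le1$, the point $w_k^0-g_k/L$ belongs to $\mathcal W$. Smoothness at this point and strong convexity give, for every $w\in\mathcal W$,
$$\mathcal E_{k^+}(w)\ge\frac{\|g_k\|^2}{2L}+\langle g_k,w-w_k^0\rangle+\frac\mu2\|w-w_k^0\|^2. \tag{6}$$

Fix the protocol's randomness so that its expected average excess loss over these instances is at most $\varepsilon$. Let $\mathsf T$ be its transcript, of length at most $\mathsf B$. Client $k^+$ has a fixed input, so its output is a function of $\mathsf T$.

Condition (6) on $\mathsf T$, minimize the right side over $w$, and sum over $k$. Since $\mathbb E\|\sum_iX_i\|^2=JN$,
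$$\sum_k\mathbb E\,\mathcal E_{k^+}\ge\gamma_0^2\left(\frac{JN}{2L}-\frac1{2\mu}\mathbb E\Big\|\mathbb E\Big[\sum_iX_i\,\Big|\,\mathsf T\Big]\Big\|^2\right). \tag{7}$$

**Step 3: Information in the transcript.** Each message depends on the past and on at most one $X_i$. The inputs consistent with a transcript therefore form a product set, so the $X_i$ remain independent given $\mathsf T$. Their conditional variances add, which gives
$$\mathbb E\Big\|\mathbb E\Big[\sum_iX_i\,\Big|\,\mathsf T\Big]\Big\|^2=\sum_i\mathbb E\|\mathbb E[X_i\mid\mathsf T]\|^2 .$$

By Pinsker's inequality, a random sign with mean $u$ has entropy at most $1-u^2/2$ bits. The joint conditional entropy of the $X_i$ is at least $J(N-1)-\mathsf B$. By subadditivity of entropy, the last display is at most $2(J+\mathsf B)$.

Put $c_1=\mu/(8L)$, and take $K_0$ large enough that $N\ge1/c_1$. If $\mathsf B\le c_1JN$, then (7) is at least $\gamma_0^2JN/(4L)$. All other heads have nonnegative excess loss. The expected average is thus at least $c_2(ab)^2/J$ for a constant $c_2>0$.

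Choose $J=\min\{k_0,\lfloor c_2(ab)^2/(2\varepsilon)\rfloor\}$, which is positive when $c$ is small enough. The average would then be at least $2\varepsilon$, a contradiction. Hence $\mathsf B>c_1JN$, which is the claimed bound. ∎

Excess losses are bounded on $\mathcal W$. Up to constants, Theorem 3 therefore also applies to protocols that achieve average excess loss $\varepsilon$ with probability $1-\varepsilon$. It can thus be compared directly with Theorem 2.

### B. Tightness

**Proposition 1.** *Under Assumptions 1 and 2, heads in $\mathcal W$ with expected excess loss at most $\varepsilon$ can be found at cost $O(d\min\{K,1/\varepsilon\}\log^2(Kd/\varepsilon))$ per client.*

*Proof.* Estimate each population gradient from $O(1/\varepsilon)$ random peers, or from all clients if there are fewer. The mean squared error can be made a small constant times $\varepsilon$. Apply (3) for $O(\log(1/\varepsilon))$ steps. ∎

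**Proposition 2.** *For squared loss with $Q=1$, large enough $A$, $\rho>0$ and $\varepsilon\le b^2/48$, achieving expected average excess loss $\varepsilon$ requires some client to have cost $\Omega(d)$, whatever predictors the clients store.*

*Proof.* Let all features be standard Gaussian, and draw $w$ uniformly from $\{\pm d^{-1/2}\}^d$. Give $\lceil K/2\rceil$ clients the labels $\langle w,x\rangle$, and give the others zero labels. Every Bayes predictor is a head in $\mathcal W$, so all excess losses are nonnegative.

A client with zero labels has Bayes predictor $b'\langle w,x\rangle$, where $b'\ge b/2$. If its cost is at most $\mathsf B$, the entropy argument above bounds the expected squared norm of its posterior mean of $w$ by $2\mathsf B/d$. Its expected excess loss is then at least $\frac{b^2}8(1-2\mathsf B/d)$. At least a third of the clients have zero labels, so $\mathsf B\ge d/4$. ∎

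Table I collects the results.

**Table I.** Worst-case bits per client under Assumptions 1 and 2. Lower bounds take $Q=1$, fixed $\rho>0$ and small $\varepsilon$.

| Deployed predictor | Loss | Guarantee | Bits |
|---|---|---|---|
| One head, $d\ge K$ | Either | Expected average | $\tilde\Theta(d\min\{K,1/\varepsilon\})$ |
| Gated | Either | Expected average | $\tilde O(d)$ |
| Gated | Squared | Average, high probability | $\tilde O(d)$ |
| Gated | Squared | Every client, high probability | $\tilde O(d+d/(K\varepsilon))$ |
| Any predictor stored at the client | Squared | Expected average | $\Omega(d)$ |

## VI. Conclusion

For linear heads on regular features, serving both local and out-of-distribution samples can multiply training communication by $\min\{K,1/\varepsilon\}$. A gate reduces this factor to a polylogarithm for the expected average test loss, while keeping the deployed model within a constant factor of its original size. This gives a reason to use the multi-exit designs advocated in [1] that is separate from their expressive power.

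The benchmark here is the best linear head, not the best gated predictor. The feature extractor is fixed, and we do not analyze local sample complexity or the entropy-based offloading rule of [1]. The constants are large, and the server's search for groups takes $K^{O(Q)}$ volume evaluations. It remains open whether a gate restricted to $[0,1]$ suffices, and whether the guarantee for every client extends to cross-entropy.
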